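# Order Disguise Revisited: A Short Proof of Model Privacy against Polynomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order Disguise is a defense against model stealing introduced by Wang, Yang and Ding (2025). Their theorem says that it makes an attacker using polynomial regression overfit, with an error of larger order than the utility loss. We give a short proof of this theorem. The two components of the perturbation are polynomials that have the same sign beyond the largest absolute query, so they cannot cancel there. This yields a pointwise lower bound on the attacker's error, and one integration gives the privacy guarantee. The statement needs one correction: in general, the target order must be allowed to equal the attacker's maximal order. We show by a counterexample that the printed strict inequality can fail.

## 1. Introduction

A model offered through a query interface can often be copied from its responses (Tramèr et al., 2016). Its owner can perturb those responses, but honest users then receive worse answers. A good defense should therefore harm the copy much more than it harms the service.

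Perturbation defenses have been studied both empirically and through computational hardness (see, e.g., Orekondy et al., 2020; Ghazi et al., 2026). Wang, Yang and Ding (2025), henceforth WYD, developed a statistical framework for them. The result featured in their introduction is their Theorem 2, the guarantee for Order Disguise, and it is the subject of this paper. Related work in approximation theory determines when polynomial least squares is stable under random sampling (Cohen et al., 2013; Xu and Zhang, 2024). That work concerns the worst perturbation at a given order, whereas Order Disguise prescribes the perturbation and must survive order selection.

Order Disguise adds two perturbation directions. As WYD explain, one forces a high order and the other causes a large prediction error. We keep this division of roles. The difficulty is to bound the error of the *sum*. The directions are positively correlated on the queries, but the error is measured under the population distribution, and the defense is useful precisely when these two norms are far apart.

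We make two contributions. **First,** we remove this difficulty by a sign argument. The direction that forces the order is an orthogonal polynomial of the empirical distribution. By a classical fact (Szegő, 1975, Theorem 3.3.1), reproved below in two lines, it has no zero beyond the queries. The two directions therefore reinforce each other there. The proof needs no estimate of a Gram matrix or its inverse, and one inequality covers the general case and both of WYD's examples. **Second,** we correct the range of target orders in the statement and extend the Beta example.

The only earlier proof we know of is in WYD's supplementary document. We could not consult it, so our account of their argument rests on their main text.

Section 2 describes the setting, Section 3 states and discusses the results, and Section 4 concludes. The proofs are in the supplement that follows. Section S1 alone is the complete proof of the guarantee.

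## 2. Formulation of the Problem

**Notations.** We write $a_n\gtrsim b_n$ if $\limsup b_n/a_n<\infty$, and use $\lesssim$ and $\asymp$ accordingly. Let $\mathcal P_k$ be the real polynomials of degree at most $k$. For $X\sim\mu$ and queries $X_1,\dots,X_n$, put
$$
m_j=\mathbb E(X^j),\qquad \|f\|_\mu^2=\int f^2\,d\mu,\qquad \langle f,g\rangle_n=\frac1n\sum_{i=1}^n f(X_i)g(X_i),\qquad \|f\|_n^2=\langle f,f\rangle_n .
$$
The Euclidean norm of a vector is $|\cdot|$.

**Threat Model.** The setting is that of WYD. The defender holds $f^*\in\mathcal P_p$, with $p$ fixed. The queries are IID from an absolutely continuous distribution $\mu$ on $\mathbb R$, so they are almost surely distinct. The responses are $\tilde Y_i=f^*(X_i)+e_i$. The attacker obtains $\hat f_n$ by minimizing
$$
\frac1n\sum_{i=1}^n\{\tilde Y_i-f(X_i)\}^2+\frac{\lambda_n\hat\sigma_{n,q}^2\,q}{n}
\quad\text{over } 0\le q\le q_n,\ f\in\mathcal P_q. \tag{1}
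$$
Here $q_n<n$, $\lambda_n\ge2$, and the variance estimates satisfy $0\le\hat\sigma^2_{n,q}\le B$ for a constant $B>0$.

**Objectives.** The defender has a utility loss budget $U_n$ for the mean squared perturbation. Throughout, we impose WYD's budget condition
$$
U_n\ge 2Bq_n\lambda_n/n. \tag{2}
$$
The privacy level is
$$
\mathrm{PL}_n=\inf_{\lambda_n}\sup_{f^*}\mathbb E\|\hat f_n-f^*\|_\mu^2,
$$
where $\lambda_n$ ranges over the attacker's choices, which are subject to (2), and $f^*$ over the defender's subclass of $\mathcal P_p$. All our bounds hold for each such $\lambda_n$ and $f^*$ separately, with constants that depend on neither.

## 3. Defending against Polynomial Regression

### 3.1 Privacy Level of Order Disguise

**Algorithm 1 (Order Disguise; WYD).** Fix a target order $k$.

1. Let $\Phi=(X_i^j)_{1\le i\le n,\,0\le j\le k}$ and $\mathbf u=(0,\dots,0,1)^{\mathsf T}\in\mathbb R^{k+1}$.
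2. Let $\mathbf e_1=\Phi\mathbf u$, $\mathbf e_2=\Phi(\Phi^{\mathsf T}\Phi)^{-1}\mathbf u$, and $\mathbf v=\mathbf e_1/|\mathbf e_1|+\mathbf e_2/|\mathbf e_2|$.
3. Perturb the responses by the vector $\sqrt{nU_n}\,\mathbf v/|\mathbf v|$.

Everything follows from one finite-sample bound.

**Theorem 1.** *Let $p<k\le q_n$. Under Order Disguise, $\hat f_n$ almost surely has degree exactly $k$, and*
$$
|\hat f_n(x)-f^*(x)|\ \ge\ \frac{\sqrt{U_n}}{2}\Bigl|\frac xt\Bigr|^k\qquad\text{whenever } |x|>t\ge\max_i|X_i|. \tag{3}
$$
*Consequently, for every $t>0$,*
$$
\mathrm{PL}_n\ \ge\ \frac{U_n}{4}\,\mathbb P(|X|\le t)^n\Bigl(\frac{m_{2k}}{t^{2k}}-1\Bigr). \tag{4}
$$

If some even moment is infinite, (4) gives $\mathrm{PL}_n=\infty$ for all large target orders. We therefore assume from now on that all moments are finite. For $\gamma>0$, say that the *tail condition* holds at a sequence of positive integers $r_n$ if
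$$
n\,\mathbb P(|X|\ge t_{r_n})\to0,\qquad\text{where } t_r=(m_{2r}/r^\gamma)^{1/(2r)}. \tag{5}
$$
WYD's two hypotheses are (2) and the tail condition at $q_n$.

**Theorem 2 (WYD's Theorem 2, with the range of $k_n$ corrected).** *In each case below, $k_n\to\infty$, the fit under Order Disguise with target order $k_n$ almost surely has degree $k_n$ for all large $n$, and*
$$
\mathrm{PL}_n\gtrsim k_n^\gamma U_n .
$$

*(i) The tail condition holds at $q_n$, and $k_n=q_n$. More generally, $k_n\le q_n$ is any sequence at which the tail condition holds.*

*(ii) The tail condition holds at $q_n$, $k_n=q_n-1$, and $m_{2q_n-2}\gtrsim m_{2q_n}^{1-1/q_n}$. The last requirement is automatic for bounded $X$.*

*(iii) $X$ is Gaussian with any mean and positive variance, $k_n=\lceil4\ln n\rceil\le q_n$, and $\gamma>0$ is arbitrary.*

*(iv) $X\sim\mathrm{Beta}(\alpha,\beta)$, $1<\delta<\beta$, $k_n=\lceil n^{1/\delta}\rceil\le q_n$, and $\gamma>0$ is arbitrary.*

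Case (i) gives WYD's bound under exactly their hypotheses. Cases (iii) and (iv) are their two examples. In (iii) they state $\gamma=2$, and we obtain every $\gamma$.

### 3.2 Choice of the Target Order

WYD print the general conclusion with $p\le k_n<q_n$, although their tail condition is imposed at $q_n$. Theorem 2 gives this strict form under the moment comparison in (ii), and whenever the tail condition holds at some sequence below $q_n$. Without an additional assumption, the strict form is false.

**Proposition 1.** *For every $\gamma>0$, there are an absolutely continuous $\mu$ with all moments finite and a nondecreasing sequence $q_n\to\infty$ with $q_n\le1+\sqrt n$, such that the tail condition holds at $q_n$ but, for infinitely many $n$, every target order $p<k<q_n$ gives $\mathrm{PL}_n\le3U_n$.*

**Remark 1 (Conditions in the Examples).** WYD write $q_n\gtrsim\ln n$ and $q_n\gtrsim n^{1/\beta}$ in their examples. Their choices of $k_n$ must also lie within the attacker's range of orders, which (iii) and (iv) make explicit. In the Beta case this asks for more than $q_n\gtrsim n^{1/\beta}$. The next result, with $\beta<\delta<2\beta$, shows that $q_n\gtrsim n^{1/\beta}$ alone still permits a successful target order $k_n<q_n$.

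**Proposition 2.** *Case (iv) of Theorem 2 holds for all $1<\delta<2\beta$.*

This range includes uniform queries. When $\beta\ge\alpha$, the limiting order $n^{1/(2\beta)}$ agrees with the stability threshold for least squares found by Xu and Zhang (2024).

## 4. Conclusions

The guarantee for Order Disguise rests on two properties of one orthogonal polynomial. Its orthogonality forces the attacker to fit the perturbation exactly. Its sign beyond the queries ensures that the fitted error grows at least like a monomial. The second property is specific to one dimension, and finding a substitute for multivariate queries is a natural next question.

## Supplement

### S1. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** The vectors $\mathbf e_1$ and $\mathbf e_2$ lie in the column space of $\Phi$, so they list the values at the queries of two polynomials in $\mathcal P_k$. Rescale these by positive constants to obtain $a$ and $b$ with $\|a\|_n=\|b\|_n=1$. Then $a(x)=x^k/\|x^k\|_n$, and the identity $\Phi^{\mathsf T}\mathbf e_2=\mathbf u$ says that
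$$
\langle b,r\rangle_n=0\ \text{ for all } r\in\mathcal P_{k-1},\qquad \rho:=\langle a,b\rangle_n\in(0,1].
$$
The responses are the values of $f^*+g$, where
$$
g=\sqrt{\frac{U_n}{2+2\rho}}\,(a+b).
$$

*The attacker fits $f^*+g$.* For $f\in\mathcal P_{k-1}$, the Cauchy–Schwarz inequality gives
$$
\|f^*+g-f\|_n^2\ \ge\ \langle f^*+g-f,b\rangle_n^2=\langle g,b\rangle_n^2=\frac{(1+\rho)U_n}{2}>\frac{U_n}{2}.
$$
In particular, $f^*+g$ has degree exactly $k$. By (2), its criterion (1) at order $k$ is at most $U_n/2$. Hence the selected order is at least $k$. At any such order $q<n$, the unique least squares fit is the exact fit, so $\hat f_n=f^*+g$.

*The two directions do not cancel.* Let $t\ge\max_i|X_i|$. Suppose $b(z)=0$ for a real $z$ with $|z|>t$. Then $b(x)/(x-z)\in\mathcal P_{k-1}$, so
$$
\sum_{i=1}^n\frac{b(X_i)^2}{X_i-z}=0.
$$
This is impossible, because the denominators share one sign and $\|b\|_n=1$. Next write $b=ca+r$ with $r\in\mathcal P_{k-1}$. Pairing with $b$ gives $1=c\rho$, so $b/a\to c>0$ at $\pm\infty$. Thus $a$ and $b$ have the same sign on $|x|>t$, and there
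$$
|g(x)|\ \ge\ \frac{\sqrt{U_n}}2\bigl(|a(x)|+|b(x)|\bigr). \tag{6}
$$
Since $\|x^k\|_n\le t^k$, this proves (3).

Finally, the event $\max_i|X_i|\le t$ has probability $\mathbb P(|X|\le t)^n$. On that event, square (3) and use $\int_{|x|>t}(x/t)^{2k}d\mu\ge m_{2k}/t^{2k}-1$. This proves (4). ∎

**Proof of Theorem 2.** For each fixed $r$, we have $\mathbb P(|X|\ge t_r)\ge\mathbb P(X^{2r}\ge m_{2r})>0$. So (5) forces $r_n\to\infty$, and $k=k_n\to\infty$ in every case. By Theorem 1, it remains to choose $t$, depending on $n$, such that
$$
n\,\mathbb P(|X|>t)\to0\qquad\text{and}\qquad m_{2k}/t^{2k}\gtrsim k^\gamma .
$$

(i) Take $t=t_k$. The ratio equals $k^\gamma$.

(ii) Take $t=t_q$ with $q=q_n$. The ratio is $q^{\gamma(1-1/q)}m_{2q-2}/m_{2q}^{1-1/q}\gtrsim q^\gamma$. If $|X|\le L$, the moment comparison holds because $L^2m_{2q-2}\ge m_{2q}\ge m_2\,m_{2q}^{1-1/q}$.

(iii) Write $X=\nu+sZ$ with $Z$ standard normal, and take $t^2=2.5s^2\ln n$. The Gaussian tail bound gives $n\,\mathbb P(|X|>t)\le n^{-1/4+o(1)}$. Every term in the binomial expansion of $m_{2k}$ is nonnegative, so $m_{2k}\ge s^{2k}(2k-1)!!\gtrsim(2ks^2/\mathrm e)^k$ by Stirling's formula. The ratio is therefore $\gtrsim(3.2/\mathrm e)^k$, which outgrows every power of $k$.

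(iv) We have $\mathbb P(X>1-h)\asymp h^\beta$ as $h\downarrow0$. Take $t=1-k^{-\theta}$ with $\delta/\beta<\theta<1$. Then $n\,\mathbb P(X>t)\lesssim k^{\delta-\theta\beta}\to0$. Also $m_{2k}\ge(1-1/k)^{2k}\,\mathbb P(X>1-1/k)\gtrsim k^{-\beta}$. The ratio is therefore $\gtrsim k^{-\beta}\exp(2k^{1-\theta})$, which outgrows every power of $k$. ∎

### S2. Proof of Proposition 1

We place a tiny mass so far out that it inflates $m_{2q}$ while the lower moments stay bounded. The following lemma controls the lower orders, uniformly in the location of that mass.

**Lemma 1.** *For each $k\ge1$ and $A>0$, there is an $N(k,A)$ with the following property. If $\mu$ has a density between $\frac12\mathbf 1_{[0,1]}$ and $1$, and $\mathbb E|X|^{2k+1}\le A$, then*
$$
R_n:=\sup_{0\ne f\in\mathcal P_k}\frac{\|f\|_\mu^2}{\|f\|_n^2}\quad\text{satisfies}\quad \mathbb ER_n\le3\ \text{ for all } n\ge N(k,A).
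$$

*Proof.* Below, $C$ denotes constants depending only on $k$ and $A$. We have
$$
\mathbb ER_n\le2+\{\mathbb E(R_n^2)\,\mathbb P(R_n>2)\}^{1/2},
$$
so it suffices to show, uniformly in $\mu$, that $\mathbb P(R_n>2)\to0$ and that $\mathbb E(R_n^2)\le C$ for large $n$.

The matrix $G=(m_{i+j})_{0\le i,j\le k}$ dominates half the Gram matrix of the uniform distribution on $[0,1]$, so $G\succeq I/C$. Let $\hat G$ be its empirical version. For independent centered variables and $1\le r\le2$, von Bahr and Esseen (1965) proved that $\mathbb E|\sum\xi_i|^r\le2\sum\mathbb E|\xi_i|^r$. With $r=1+1/(2k)$, this gives $\mathbb E|\hat G_{ij}-G_{ij}|^r\le Cn^{1-r}$. Hence $\hat G\succeq G/2$, and so $R_n\le2$, with probability tending to one uniformly in $\mu$.

For the second moment, let $\Delta$ be the smallest gap among $X_1,\dots,X_{k+1}$, and let $W=1+\max_{i\le k+1}|X_i|$. Lagrange interpolation gives $R_{k+1}\le C(W/\Delta)^{2k}$. The moment and density bounds give $\mathbb P(W>s)+\mathbb P(\Delta<1/s)\le C/s$. Thus $\mathbb P(R_{k+1}>s)\le Cs^{-1/(4k)}$.

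Split $\ell=12k(k+1)$ queries into $12k$ blocks of equal size. Then $R_\ell$ is at most $12k$ times the minimum of $12k$ independent copies of $R_{k+1}$. So $\mathbb P(R_\ell>s)\le Cs^{-3}$ and $\mathbb E(R_\ell^2)\le C$.

For $n\ge\ell$, use $\lfloor n/\ell\rfloor$ disjoint blocks of size $\ell$, which contain at least half the queries. Then $R_n$ is at most twice the harmonic mean of the corresponding copies of $R_\ell$, and hence at most twice their arithmetic mean. Therefore $\mathbb E(R_n^2)\le4\,\mathbb E(R_\ell^2)\le C$. ∎

**Proof of Proposition 1.** For numbers $1=L_1<L_2<\cdots$ to be chosen, set
$$
\mu=\sum_{j\ge1}w_j\,\mathrm{Unif}[0,L_j],\qquad w_j=2^{-j}L_j^{1-2j}\ \ (j\ge2),\qquad w_1=1-\sum_{j\ge2}w_j\ge\tfrac12 .
$$
The density satisfies the bounds in Lemma 1, and $\mathbb EX\le1$. For $q\ge2$,
$$
m_{2q-1}\le A_q:=L_{q-1}^{2q-1}+1,\qquad m_{2q}\ge\frac{2^{-q}L_q}{2q+1}.
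$$
In particular, all moments are finite, and $A_q$ does not depend on $L_q,L_{q+1},\dots$.

Start with $N_1=2$. Given $L_{q-1}$, choose an integer $N_q>\max\{N_{q-1},q^2,N(q-1,A_q)\}$. Then choose $L_q$ so large that the lower bound on $m_{2q}$ forces $t_q\ge qN_q$. Set $q_n=q$ for $N_{q-1}<n\le N_q$. For such $n$, we have $q_n<n$ and $q_n\le1+\sqrt n$, and Markov's inequality gives $n\,\mathbb P(X\ge t_q)\le1/q$. So the tail condition holds at $q_n$. Condition (2) can be met with bounded $U_n$, for instance with $\lambda_n=2$ and $U_n=4Bq_n/n$.

Now let $n=N_q$ and $p<k<q$. By the proof of Theorem 1, $\hat f_n-f^*=g\in\mathcal P_{q-1}$ and $\|g\|_n^2=U_n$. Lemma 1 gives $\mathbb E\|g\|_\mu^2\le3U_n$. ∎

### S3. Proof of Proposition 2

We use the term $|b|$ in (6). Exponential growth of orthonormal polynomials away from the support is classical (see Stahl and Totik, 1992), and we derive the bound we need directly.

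Let $z>t\ge\max_i|X_i|$. Put $T(x)=T_k(x/t)$, where $T_k$ is the Chebyshev polynomial, so that $\|T\|_n\le1$. The polynomial $\{T(z)b(x)-b(z)T(x)\}/(z-x)$ lies in $\mathcal P_{k-1}$, so it is orthogonal to $b$. Therefore
$$
\frac{T(z)}{z+t}\ \le\ \frac{T(z)}n\sum_i\frac{b(X_i)^2}{z-X_i}\ =\ \frac{b(z)}n\sum_i\frac{b(X_i)T(X_i)}{z-X_i}\ \le\ \frac{|b(z)|}{z-t}.
$$

Take $h=k^{-\theta}$ with $\delta/\beta<\theta<2$, and let $t=1-2h$. Then $n\,\mathbb P(X>t)\lesssim k^{\delta-\theta\beta}\to0$. For large $k$ and $z\in[1-h,1]$, we have $z/t\ge1+h\ge\cosh\sqrt h$, so $T(z)\ge\cosh(k\sqrt h)$. With probability tending to one, it follows that $|b(z)|\ge(h/4)\exp(k\sqrt h)$ on this interval. Squaring (6) and integrating over the interval gives
$$
\mathrm{PL}_n\ \gtrsim\ U_n\,h^{2+\beta}\exp(2k^{1-\theta/2})\ \gtrsim\ k^\gamma U_n
$$
for every $\gamma>0$. The claim about the degree is part of Theorem 1. ∎
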